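# Learning Directed Networked Dynamical Systems under Latent Nodes and Arbitrary Noise Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many nodes of a directed linear networked dynamical system (NDS) must be observed to learn the arrows among them, when the noise has unknown correlations that extend over the latent nodes. For averaging dynamics on directed Erdős–Rényi networks with $N$ nodes and mean degree $d$ above $\sqrt N$, the answer is $d$, up to logarithmic factors. Above this threshold, an explicit estimator recovers every observed arrow, with its direction and weight, in polynomial time from polynomially many samples. The noise covariance need only have a bounded diagonal and be nondegenerate on the observed nodes. Below the threshold, there is a noise covariance with vanishing pairwise correlations under which no method with polynomially many samples beats guessing. The recovery guarantee extends to polylogarithmic degrees, given about $N/d$ observed nodes and a bound on the norm of the noise covariance.

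## Introduction

Recordings of neural circuits, gene networks and epidemics cover a small part of the system. The recorded units receive input from many unrecorded ones, and both kinds are exposed to shared disturbances. Either effect can make two nodes look linked when they are not.

Santos et al. (2024a) studied the two effects together. They showed that lag-covariance features separate connected from disconnected pairs under two conditions: the interactions are symmetric, and the off-diagonal entries of the noise covariance are almost equal. The permitted variation is of the order of the weakest edge, which is $1/d$ at mean degree $d$. For less homogeneous noise they propose external interventions. Directed networks appear only in their experiments.

This leaves open whether a *directed* network can be learned passively under *arbitrary* noise correlations. The obstacle is visible at lag one, where the covariance of nodes $i$ and $j$ mixes the arrow $j\to i$ with the arrows into $i$ from every latent node whose noise resembles that of $j$.

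We show that the network itself removes this ambiguity, provided enough nodes are observed. Two nodes with the same noise still have different parents, and their covariances with the *past* of other observed nodes tell them apart. Suppressing logarithmic factors, we prove the following.

*i) Recovery.* Any $d+N/d$ observed nodes suffice to recover their directed subgraph exactly, in polynomial time (Theorem 2). For $d\ge\sqrt N$ this holds for every noise covariance that has bounded variances and is nondegenerate on the observed nodes. The observed fraction may vanish polynomially in $N$.

*ii) Impossibility.* With $s\ll d$ observed nodes, some such covariance forces every method to use $\exp(\Omega(\sqrt{d/s}))$ samples to beat guessing (Theorem 3).

Thus, for $d\ge\sqrt N$, the problem becomes tractable when the observed fraction $s/N$ passes the arrow density $d/N$. Point *ii)* also shows that *locality*, one of the goals of the feature based paradigm, is unattainable under general noise.

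## Related Work

For symmetric interactions and white noise, partial observability is well understood. Matta, Santos, and Sayed (2019) prove consistency of the Granger and one-lag estimators on undirected Erdős–Rényi graphs. Chen, Wang, and Shen (2022) introduce the difference of the lag-one and lag-three covariances, and Machado et al. (2023) build features on it. Vu, Lokhov, and Vuffray (2025) obtain logarithmic sample bounds for fixed entrywise accuracy. The closest works are Santos et al. (2024a,b), which treat nearly homogeneous colored noise.

Results for directed systems restrict the latent part. They assume few latent processes (Jalali and Sanghavi 2012; Geiger et al. 2015), an acyclic latent network (Salehkaleybar et al. 2018), or no parents outside the target subgraph (Garcez Vicente and Salehkaleybar 2026, Theorem 2). Veedu and Salapaka (2023) handle correlated noise through a sparse plus low rank decomposition. In our setting, almost all parents of every node may be latent.

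Our estimator combines two classical ideas: lagged variables as instruments (Reiersøl 1941) and correlation decoding of sparse vectors (Fletcher, Rangan, and Goyal 2009). Instrumental methods for time series (Thams et al. 2022) require exclusion and rank conditions. Both fail here, since the instruments reach the target through many latent paths. The proofs use leave-one-out arguments from random matrix theory (Erdős et al. 2013). The lower bound adapts the information argument for the index problem in one-way communication (see Kremer, Nisan, and Ron 1999).

## Problem Formulation

Consider the stationary NDS
$$\mathbf y(t+1)=A\mathbf y(t)+\mathbf x(t+1),\qquad \mathbf y(t)\in\mathbb R^N. \tag{1}$$
We observe $n$ consecutive samples on a deterministic set $S$ of $s$ nodes.

**Assumption 1 (Directed Random Network).** The entries of $W\in\mathbb R^{N\times N}$ are i.i.d. Each is $0$ with probability $1-p$ and otherwise lies in $[w_0,1]$. The matrix $P$ is $W$ with its rows normalized to sum to one; a zero row is replaced by the uniform row. Finally,
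$$A=aI+bP,\qquad a\ge0,\quad b>0,\quad \rho:=a+b<1 .$$

Write $d=Np$ and $G_{ij}=\mathbf 1_{\{W_{ij}\ne0\}}$, so that $G_{ij}=1$ means $j\to i$.

**Assumption 2 (Noise).** The vectors $\mathbf x(t)$ are i.i.d. $\mathcal N(0,\Sigma_x)$ and independent of $W$. The deterministic matrix $\Sigma_x$ satisfies $[\Sigma_x]_{ll}\le1$ for all $l$, and $[\Sigma_x]_S\succeq\sigma^2I$.

The parameters $a$, $b$, $w_0>0$ and $\sigma>0$ are fixed, and constants $c,C$ depend only on them. Everything else may vary with $N$, which is taken large. The estimator knows only $N$, $d$ and $a$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $\lambda=\|\Pi\Sigma_x\Pi\|$. Note that $\lambda\le\operatorname{tr}\Sigma_x\le N$. The recovery results use one more assumption, with an absolute constant $\kappa$ fixed below.

**Assumption 3 (Observability).** We have $s\ge s_*:=(d+N/d)\log^\kappa N$ and $\lambda\le d^2/\log^\kappa N$.

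The condition on $\lambda$ is automatic when $d\ge\sqrt N\log^{\kappa/2}N$. The scale $s\approx N/d$ is where a typical observed node begins to have an observed parent.

**Definition 1 (Advantage).** The advantage of a graph estimator $\widehat G$ is the average, over distinct $i,j\in S$, of
$$\mathbb P(\widehat G_{ij}=1\mid G_{ij}=1)-\mathbb P(\widehat G_{ij}=1\mid G_{ij}=0).$$

A perfect estimator has advantage one, and guessing has advantage zero.

## Instrumental Features

Let $\kappa_0$ be a large absolute constant, and set $\kappa=2\kappa_0+50$ and
$$L=\log^3N,\quad \omega=\lceil L^8\rceil,\quad \nu=\log^{-\kappa_0}N,\quad r=\left\lceil\max\left\{\omega d,\frac N{\nu d}\right\}\right\rceil,\quad m=\omega r .$$
Reserve $r$ *instrument* pairs and $m$ *calibration* pairs of observed nodes, all disjoint. Let $Q\in\mathbb R^{N\times r}$ and $H\in\mathbb R^{N\times m}$ have one column $(e_k-e_{k'})/\sqrt2$ for each pair of the respective kind. Let $T$ be the set of remaining observed nodes.

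The lag covariances are $R_k=A^kR_0$, and their empirical versions are
$$\widehat R_k=\frac1{n-3}\sum_{t=1}^{n-3}\mathbf y(t+k)\mathbf y(t)^\top,\qquad 0\le k\le3 .$$
For a polynomial $f(z)=\sum_kf_kz^k$, write $\widehat R[f]=\sum_kf_k\widehat R_k$. Define
$$\widehat X=\sqrt d\,\widehat R\big[(z-a)(1-az)\big]Q,\qquad \widehat Y=d\,\widehat R\big[(z-a)^2(1-az)\big]Q,$$
$$\widehat Z=\sqrt{N/m}\,H^\top\widehat X,\qquad \widehat M=(I+\widehat Z^\top\widehat Z)^{-1}.$$
For $l\in S$, the rows $\widehat X_l,\widehat Y_l\in\mathbb R^r$ are computable from the observations. A superscript $\circ$ indicates that their average over $T$ has been subtracted. For distinct $i,j\in T$, our estimator is
$$\widehat A_{ij}=\frac1{\sqrt d}\,\frac{(\widehat Y_i^\circ)^\top\widehat M\widehat X_j^\circ}{(\widehat X_j^\circ)^\top\widehat M\widehat X_j^\circ}. \tag{2}$$
Since $s\ge12m$, we can make three disjoint reservations. Every pair avoids one of them, so (2) covers all pairs in $S$.

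The idea is simplest for $a=0$. The feature $\widehat X_l$ is a signature of node $l$, formed by mixing over its parents. After whitening by $\widehat M$, signatures of different nodes should have correlation about $r^{-1/2}$. The feature $\widehat Y_i$ is a weighted sum of the signatures of the parents of $i$. Matching it against $\widehat X_j$ should therefore reveal $A_{ij}$ with relative error about $\sqrt{d/r}$.

The difficulty is that all these objects depend on the whole graph, and strong noise factors amplify that dependence. The next section controls it.

## Structural Consistency: Error Characterization

Assumptions 1–3 hold throughout this section. Put $\varepsilon=d^{-1/2}$ and $\theta=r/N$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is eventually below $N^{-D}$ for every $D$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le\zeta\log^{k}N$ w.o.p. for an absolute $k$ that does not depend on $\kappa_0$. Our parameter choices give
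$$\varepsilon^2\le\nu\theta,\qquad p\le\nu,\qquad m\prec r,\qquad m\lambda/N\prec d. \tag{3}$$
The last relation uses $\lambda\le\min\{N,\nu d^2\}$. Only finitely many exponents $k$ occur below. We fix $\kappa_0$ so large that every quantity shown to be $O_\prec(\sqrt\nu)$ is at most $1/L$.

We use three standard inequalities, each with $\tau=\log^{3/2}N$.

- *Bernstein* (Pinelis 1994). A sum of independent centered vectors, each of norm at most $B$ and with total variance $v$, has norm at most $C(\sqrt{v\tau}+B\tau)$ with probability at least $1-2e^{-\tau}$.
- *Matrix Chernoff* (Tropp 2012). Consider a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $B$. If its mean has spectrum in $[\mu_-,\mu_+]$, its spectrum lies in $[\mu_-/2-CB\tau,\,2\mu_++CB\tau]$ with probability at least $1-2Ne^{-\tau}$.
- *Talagrand* (Vershynin 2018, Theorem 5.2.16). A nonnegative convex $1$-Lipschitz function of independent $[0,1]$-valued variables is within $C\sqrt\tau$ of its root mean square with probability at least $1-2e^{-\tau}$.

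Let $V=b\sqrt d\,(P-\mathbf 1\mathbf 1^\top/N)$, with rows $v_l^\top$, and let $V_J$ collect the rows in $J$. The $v_l$ are i.i.d., centered and orthogonal to $\mathbf 1$. All in-degrees lie in $[d/2,2d]$ w.o.p. Hence $\max|V_{lk}|\le C\varepsilon$ w.o.p. and, by exchangeability, $\mathbb E\,v_lv_l^\top=\gamma\Pi$ with $\gamma\asymp1/N$.

**Property 1. [Upper bound]** For a deterministic set $J$ and a deterministic matrix $F$ with rows $F_1,\dots,F_N$, w.o.p.
$$\|V_JF\|\le L\Big(\sqrt{|J|/N}\,\|F\|+\|F\|_{\rm F}/\sqrt N+\varepsilon\max_k\|F_k\|\Big).$$

Indeed, $v_l^\top F=b\sqrt d\,(\sum_kW_{lk})^{-1}\sum_k(W_{lk}-\mathbb EW_{lk})(\Pi F)_k$. Bernstein's inequality bounds its norm by $C\tau(\|F\|_{\rm F}/\sqrt N+\varepsilon\max_k\|F_k\|)$. Truncate at this level and apply matrix Chernoff, with $\mu_+\le\gamma|J|\,\|F\|^2$.

In particular, $\|V\|\le3L$ w.o.p., and every fixed submatrix of $V$ with at most $2m$ rows and columns has norm $O_\prec(\sqrt\theta)$.

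**Property 2. [Embedding]** Let $\Lambda=\sqrt{N/m}\,H^\top V$. For a deterministic subspace of $\mathbf 1^\perp$ of dimension at most $r$, w.o.p. $c\|u\|\le\|\Lambda u\|\le C\|u\|$ throughout the subspace.

Indeed, the $m$ rows of $H^\top V$, projected on the subspace, are independent with covariance $\gamma I$. By Property 1, their squared norms are at most $CL^2\theta$ w.o.p. Truncation has a negligible effect on the means, since $\|v_l\|^2\le d$ always. Matrix Chernoff applies because $m/r\ge L^8$.

**Property 3. [Lower bound]** For a deterministic $F=\Pi F$, w.o.p. $\|F^\top v_l\|\ge c\|F\|_{\rm F}/\sqrt N-L\varepsilon\|F\|$.

This is Talagrand's inequality for $\|\sum_kW_{lk}F_k\|$, whose mean square is $\operatorname{Var}(W_{11})\|F\|_{\rm F}^2\ge cp\|F\|_{\rm F}^2$.

We apply these properties conditionally on the rows of $V$ that they do not involve.

**The reduced system.** Let $\widetilde A=aI+\varepsilon V$. W.o.p., $\|\widetilde A\|\le a+3L\varepsilon\le\varrho:=(1+a)/2$. Let $\mathbf u$ be the stationary solution of
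$$\mathbf u(t+1)=\widetilde A\mathbf u(t)+\Pi\mathbf x(t+1),$$
with covariance $R$, and put $\mathbf z=V\mathbf u$. Since $\Pi\widetilde A=\Pi A=\Pi A\Pi$, we have $\Pi\mathbf u=\Pi\mathbf y$.

The estimator (2) uses only differences between nodes. Its population version is therefore obtained by substituting
$$X=VU,\quad Y=VX,\quad Z=\Lambda U,\quad M=(I+Z^\top Z)^{-1},\qquad\text{where } U=(I-a\widetilde A)RQ .$$
Let $\mathbb E_x$ denote expectation over the noise, with the graph fixed. The Lyapunov equation $R=\Pi\Sigma_x\Pi+\widetilde AR\widetilde A^\top$ gives
$$U=\Pi\Sigma_xQ+\varepsilon\,\mathbb E_x\big[\mathbf u(1)\mathbf z(0)^\top\big]Q. \tag{4}$$
For a random vector $\xi$, put ${\sf sd}(\xi)=\|\mathbb E_x\xi\xi^\top\|^{1/2}$ and ${\sf rms}(\xi)=(\mathbb E_x\|\xi\|^2)^{1/2}$. By Cauchy–Schwarz,
$$\|\mathbb E_x\xi\zeta^\top\|\le{\sf sd}(\xi)\,{\sf sd}(\zeta),\qquad \|\mathbb E_x\xi\zeta^\top\|_{\rm F}\le{\sf sd}(\xi)\,{\sf rms}(\zeta). \tag{5}$$

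To *delete* a set $J$ means to replace those rows of $V$ by zero. Primes denote the resulting objects, such as $V',\mathbf u',R',U'$. They are independent of the deleted rows. Let $E_J$ have columns $e_l$, $l\in J$, and put $D_k=(\widetilde A')^kE_J$. Subtracting the two recursions gives
$$\mathbf u(t)-\mathbf u'(t)=\varepsilon\sum_{k\ge0}D_k\mathbf z_J(t-1-k),\qquad {\sf sd}(\mathbf u-\mathbf u')\le C\varepsilon\,{\sf sd}(\mathbf z_J). \tag{6}$$

**Lemma 1 (Variances).** *W.o.p., $\|R\|\le C\lambda$ and $\operatorname{tr}R\le CN$. Moreover, $\max_l{\sf sd}(z_l)\prec1$, and ${\sf sd}(\mathbf z_J)\prec\sqrt d$ for each fixed $J$ with $|J|\le2m$. The same holds after deleting any fixed set of rows.*

*Proof.* The first two bounds follow by summing geometric series. Denote the system under consideration without primes, and delete $J$ from it. By (6),
$${\sf sd}(\mathbf z_J)\le{\sf sd}(V_J\mathbf u')+CL\varepsilon\,{\sf sd}(\mathbf z_J).$$
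Absorbing the last term and applying Property 1 to $(R')^{1/2}$ gives
$${\sf sd}(\mathbf z_J)\prec\sqrt{|J|\lambda/N}+1+\varepsilon\max_k\sqrt{R'_{kk}}. \tag{7}$$

Let $\zeta=\max_l{\sf sd}(z_l)$. The recursion for the coordinate $u_k$ yields $\sqrt{R_{kk}}\le C(1+\varepsilon\zeta)$. When $J$ is a singleton, (6) gives the same bound for $R'$. Thus (7) implies $\zeta\prec1+\varepsilon^2\zeta$, so $\zeta\prec1$ and $\max_kR_{kk}\prec1$.

This conclusion holds for every fixed deletion. We may therefore use it for $R'$ in (7) with general $J$, and (3) finishes the proof. ∎

**Lemma 2 (Deleting Rows).** *Delete a fixed set $J$ with $|J|\le2m$. Then*
$$U-U'=\Delta+\varepsilon\,\mathbb E_x\big[\mathbf u(1)\mathbf z_J(0)^\top\big]E_J^\top Q, \tag{8}$$
*where the last term vanishes if $J$ contains no instrument node. For $F\in\{I,\Lambda\}$:*

*(a) $\|F\Delta\|\prec1$ and $\|F\Delta\|_{\rm F}\prec\varepsilon\sqrt r$.*

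*If $|J|\le2$, then also:*

*(b) $\|F\Delta\|\prec\varepsilon$.*

*(c) $\|F\Delta\,\Xi^\top v_l\|\prec\varepsilon^2$ whenever $l\in J$ and $\Xi\in\mathbb R^{N\times r}$ is a function of the undeleted rows with $\|\Xi\|\prec1$.*

*(d) $\|w^\top\Delta\|\prec\varepsilon^2$ for any graph-dependent vector $w$ with $\|w\|\prec1$, $\|w_J\|\prec\varepsilon$ and ${\sf sd}(w^\top\mathbf u)\prec1$.*

*Proof.* Put $\psi=Q^\top\mathbf z'(0)$ and $\beta_k=Q^\top V'D_k$. Insert $\mathbf z=\mathbf z'+V'(\mathbf u-\mathbf u')+E_J\mathbf z_J$ in (4) and use (6). This gives (8) with
$$\Delta=\varepsilon^2\sum_{k\ge0}\Big(D_k\,\mathbb E_x[\mathbf z_J(-k)\psi^\top]+\mathbb E_x[\mathbf u(1)\mathbf z_J(-1-k)^\top]\,\beta_k^\top\Big).$$
Since $\|D_k-a^kE_J\|\le3L\varepsilon k\varrho^{k-1}$, simultaneously for all matrices $F$ we have
$$\sum_k\|FD_k\|\prec\phi(F):=\|FE_J\|+\varepsilon\|F\|.$$
In particular, $\sum_k\|\beta_k\|\prec\sqrt\theta$. Lemma 1 gives ${\sf sd}(\psi)\prec\sqrt d$ and ${\sf rms}(\psi),{\sf rms}(\mathbf z_J)\prec\sqrt r$. By (5), simultaneously for all $F$ and $g$,
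$$\|F\Delta g\|\prec\varepsilon^2{\sf sd}(\mathbf z_J)\Big(\phi(F)\,{\sf sd}(\psi^\top g)+{\sf sd}(F\mathbf u)\sum_k\|\beta_k^\top g\|\Big), \tag{9}$$
$$\|F\Delta\|_{\rm F}\prec\varepsilon^2\sqrt r\,\Big(\phi(F)\,{\sf sd}(\mathbf z_J)+{\sf sd}(F\mathbf u)\sqrt\theta\Big).$$

For $F\in\{I,\Lambda\}$, Property 1, Lemma 1 and (3) give $\phi(F)\prec1$ and ${\sf sd}(F\mathbf u)\sqrt\theta\prec\sqrt d$. Also, ${\sf sd}(\mathbf z_J)$ is $O_\prec(\sqrt d)$ in general and $O_\prec(1)$ when $|J|\le2$. This proves (a) and (b). Part (d) follows from (9) with $F=w^\top$, for which $\phi(F)\prec\varepsilon$.

For (c), take $g=\Xi^\top v_l$. Property 1, applied to $\Xi(\mathbb E_x\psi\psi^\top)^{1/2}$, gives ${\sf sd}(\psi^\top g)\prec\sqrt\theta+\varepsilon\sqrt d\prec1$. Applied to $\Xi\beta_k$, which has at most two columns, it gives $\|\beta_k^\top g\|\prec\varepsilon\|\beta_k\|$ for all $k\le N$. The terms with $k>N$ have exponentially small sum. Substituting in (9) proves (c). ∎

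The next lemma shows that whitening spreads the instruments over order $r$ directions, whatever the noise covariance.

**Lemma 3 (Whitening).** *The matrix $K=\Pi UM^{1/2}$ satisfies, w.o.p.,*
$$\|K\|\prec1,\qquad \|KK^\top\|_{\rm F}\le C\sqrt r,\qquad \|K\|_{\rm F}^2\ge cr,\qquad \max_l\|K^\top v_l\|\prec\sqrt\theta .$$

*Proof.* Delete the calibration nodes. Property 2 gives $\|\Lambda U'g\|\asymp\|\Pi U'g\|$ for all $g$. Hence $\Pi U'=\Theta\Lambda U'$ for some $\Theta$ with $\|\Theta\|\le C$, and
$$K=\Theta ZM^{1/2}+(\Pi-\Theta\Lambda)\Delta M^{1/2}.$$
The first term has norm at most $C$ and rank at most $r$. By Lemma 2(a), the second has norm $O_\prec(1)$ and Frobenius norm $O_\prec(\varepsilon\sqrt r)$. This proves the first two claims.

The same comparison gives $\|ZM^{1/2}\|_{\rm F}\le C\|K\|_{\rm F}+o(\sqrt r)$. A lag-one autocovariance is at most the variance, so
$$g^\top Q^\top Ug\ge(1-a)\,g^\top Q^\top RQg\ge(1-a)\sigma^2\|g\|^2 .$$
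As $Q^\top=Q^\top\Pi$, we obtain $\|\Pi Ug\|\ge c\|g\|$, and hence $\|M^{1/2}\|_{\rm F}\le C\|K\|_{\rm F}$. The identity $\|ZM^{1/2}\|_{\rm F}^2+\|M^{1/2}\|_{\rm F}^2=r$ proves the third claim.

For the last claim, delete instead the single node $l$. Let $\Pi_*$ be the orthogonal projector on the span of $\mathbf 1$, the columns of $U'$, and the top $r$ eigenvectors of $R'$. With $w=(I-\Pi_*)v_l$,
$$K^\top v_l=K^\top\Pi_*v_l+M^{1/2}(U-U')^\top w .$$
The first term has norm $O_\prec(\sqrt\theta)$ by Property 1. Since $\|(I-\Pi_*)(R')^{1/2}\|^2\le\operatorname{tr}R'/r\le C/\theta$, Property 1 also gives ${\sf sd}(w^\top\mathbf u')\prec1+\varepsilon/\sqrt\theta\prec1$. By (6), ${\sf sd}(w^\top\mathbf u)\prec1$.

Now (8), Lemma 2(b) and (5) give $\|(U-U')^\top w\|\prec\varepsilon\le\sqrt\theta$, even when $l$ is an instrument node. ∎

**Theorem 1 (Error Characterization).** *Under Assumptions 1–3, w.o.p., for all distinct $i,j\in T$,*
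$$Y_i^\top MX_j=V_{ij}\,X_j^\top MX_j+\mathcal E_{ij},\qquad |\mathcal E_{ij}|\le C\varepsilon\theta/L. \tag{10}$$
*Moreover,*
$$X_j^\top MX_j\ge c\theta,\qquad X_i^\top MX_j\prec\sqrt\nu\,\theta,\qquad \|M^{1/2}X_j\|+\|M^{1/2}Y_i\|\prec\sqrt\theta. \tag{11}$$

*Proof.* Delete $J=\{i,j\}$, which leaves $\Lambda$ unchanged. Put $B'=K'K'^\top$, $\delta=Z-Z'=\Lambda\Delta$, and
$$E=M^{-1}-M'^{-1}=Z'^\top\delta+\delta^\top Z'+\delta^\top\delta .$$

*Step 1: coarse comparison.* Lemma 2(b) gives $\|\Delta\|,\|\delta\|\prec\varepsilon$. Hence $\|M'^{1/2}EM'^{1/2}\|\prec\varepsilon$, so $M$ and $M'$ agree as quadratic forms up to a factor $1+O_\prec(\varepsilon)$. It follows that $\|KK^\top-B'\|\prec\varepsilon$, and this difference has rank at most $2r$. Also, $\|K'^\top v_l\|=\|K^\top v_l\|+O_\prec(\varepsilon)$ for every $l$. Thus $K'$ satisfies all four conclusions of Lemma 3.

Property 3 now gives $\|K'^\top v_j\|\ge c\sqrt\theta$. Since $M^{1/2}X_j=K^\top v_j$, this proves the first bound in (11).

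For $l\ne j$, the vector $B'v_l$ is independent of $v_j$. By Property 1,
$$v_l^\top B'v_j\prec\varepsilon\|B'v_l\|\prec\varepsilon\sqrt\theta. \tag{12}$$
The coarse comparison gives $X_i^\top MX_j=v_i^\top B'v_j+O_\prec(\varepsilon\sqrt\theta)$. Together with (3), this proves the second bound in (11).

*Step 2: replacing $U$ by $U'$.* Let
$$w=\sum_{l\ne j}V_{il}v_l=V'^\top v_i+V_{ii}v_i .$$
Then $Y_i=V_{ij}X_j+U^\top w$, so $\mathcal E_{ij}=w^\top UMU^\top v_j$.

Apply Property 1 to row $i$ and the three matrices $V'E_J$, $V'K'$ and $V'(R')^{1/2}$. The rows of the last have norm $O_\prec(1)$ by Lemma 1. Using also $|V_{ii}|\le C\varepsilon$ and (6), we obtain
$$\|w_J\|\prec\varepsilon,\qquad \|K'^\top w\|\prec\sqrt\theta,\qquad {\sf sd}(w^\top\mathbf u)\prec1 .$$
Since $\|w\|\prec1$, Lemma 2(d) applies to $w$. It also applies to $v_j$. This gives the last bound in (11), and
$$\mathcal E_{ij}=w^\top U'MU'^\top v_j+O_\prec(\varepsilon^2\sqrt\theta).$$

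*Step 3: replacing $M$ by $M'$.* We have $M=M'-M'EM'+M'EMEM'$. By Step 1, the last term contributes $O_\prec(\varepsilon^2\theta)$.

With $\Xi=\Pi U'M'$, the middle term contributes $-g^\top Eh$, where
$$g=(V'\Xi)^\top v_i+V_{ii}\,\Xi^\top v_i,\qquad h=\Xi^\top v_j .$$
Since $\|\Xi\|\le\|K'\|\prec1$, Lemma 2(c) gives $\|\delta g\|,\|\delta h\|\prec\varepsilon^2$. Furthermore, $\|Z'g\|\le\|K'^\top w\|\prec\sqrt\theta$, and likewise $\|Z'h\|\prec\sqrt\theta$. Therefore
$$\mathcal E_{ij}=w^\top B'v_j+O_\prec(\varepsilon^2\sqrt\theta).$$

*Step 4: interference from the other parents.* Write $w^\top B'v_j=v_i^\top f+V_{ii}\,v_i^\top B'v_j$, where $f=V'B'v_j$ is independent of $v_i$. By (12), the second term is $O_\prec(\varepsilon^2\sqrt\theta)$ and $\|f\|_\infty\prec\varepsilon\sqrt\theta$.

Property 1 for row $j$, with $\|B'\|_{\rm F}\le C\sqrt r$, gives $\|f\|\le CL^2\sqrt\theta$. Property 1 for row $i$ then gives
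$$|\mathcal E_{ij}|\le CL^3\sqrt{\theta/N}+O_\prec(\varepsilon^2\sqrt\theta)\le\varepsilon\theta\Big(CL^3\sqrt{d/r}+O_\prec(\sqrt\nu)\Big).$$
Since $r\ge L^8d$, this is (10). ∎

## Identifiability under Arbitrary Noise Structure

**Theorem 2 (Exact Recovery).** *Under Assumptions 1–3, let $n\ge Nd^2s_*$; in particular, $n=N^4$ suffices. For large $N$, with probability at least $1-N^{-10}$,*
$$\max_{i\ne j\in S}\big|\widehat A_{ij}-A_{ij}\big|\le\frac1{d\log N},$$
*and thresholding $\widehat A$ at $2/(d\log N)$ returns exactly the directed graph on $S$. The running time is polynomial in $N$ and $n$.*

*Proof.* Consider first the population version of (2). We have $|T|\ge r$, so $p|T|\ge1/\nu$. By the scalar Chernoff bound, w.o.p. the average of $|V_{kl}|$ along any row or column of the $T\times T$ block is at most $Cp\varepsilon$.

By Theorem 1, every row or column average of $(Y_k^\top MX_l)_{k,l\in T}$ therefore has modulus at most
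$$C\varepsilon\theta/L+O_\prec(p\varepsilon\theta)+O_\prec(\theta/|T|)=O(\varepsilon\theta/L).$$
The third term accounts for the diagonal entry. Thus the centered numerator equals $V_{ij}X_j^\top MX_j+O(\varepsilon\theta/L)$.

Similarly, (11) shows that the centered denominator equals $X_j^\top MX_j+O_\prec(\sqrt\nu\,\theta)$. Their ratio is $V_{ij}+O(\varepsilon/L)$.

We turn to the sampling error. Since $A$ is nonnegative with row sums $\rho$, all entries of $R_k$ are bounded by $\rho^k/(1-\rho)^2$. The joint trajectory of any two nodes therefore has a covariance matrix of bounded norm. The Hanson–Wright inequality (Vershynin 2018, Theorem 6.2.1) shows that each entry of $\widehat R_k-R_k$ is $O_\prec(n^{-1/2})$.

As $n\ge Nrd^2/\nu$, it follows that
$$\|\widehat Z-Z\|\prec\sqrt{Nrd/n}\le\sqrt\nu\,\varepsilon,$$
$$\|\widehat X_l^\circ-X_l^\circ\|+\|\widehat Y_l^\circ-Y_l^\circ\|\prec d\sqrt{r/n}\le\sqrt\nu\,\varepsilon\sqrt\theta .$$
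Thus $\widehat M$ and $M$ agree as quadratic forms up to a factor $1+O_\prec(\sqrt\nu\,\varepsilon)$. By (11), sampling changes the numerator and denominator by $O_\prec(\sqrt\nu\,\varepsilon\theta)$. We conclude that
$$\widehat A_{ij}=\varepsilon V_{ij}+O\big(1/(dL)\big)=A_{ij}-bp/d+O\big(1/(dL)\big).$$
Since $p\le\nu$, this proves the error bound. Every arrow has weight at least $bw_0/(2d)$ w.o.p., so the threshold classifies all pairs correctly. ∎

## Impossibility below the Mean Degree

The requirement $r\gg d$ arose in Step 4 from interference among the parents of a node. We now show that no estimator escapes it.

**Theorem 3 (Impossibility).** *Under Assumption 1, let $p\le1/2$ and let $q\ge C(s+\log N)$ be an integer. For every $n$ there is a covariance $\Sigma_x$ with unit diagonal and*
$$[\Sigma_x]_S\succeq I/2,\qquad \max_{k\ne l}\big|[\Sigma_x]_{kl}\big|\le C\sqrt{(\log N)/q},$$
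*under which every estimator using $n$ samples, even one that knows $\Sigma_x$, has advantage at most*
$$C\sqrt{q/d}\,\log(nN).$$

*Proof.* We may assume $q\le d$. Let $F\in\{\pm1\}^{N\times q}$ have independent uniform entries, and put $\Sigma_x=FF^\top/q$. Then
$$\mathbf y(t)=q^{-1/2}\sum_{k\ge0}A^kF\xi(t-k),$$
with i.i.d. standard Gaussian $\xi(t)\in\mathbb R^q$.

For any fixed subspace of dimension at most $2s$, with probability at least $1-N^{-4}$,
$$\|F^\top u\|^2/q\ge\|u\|^2/2\quad\text{throughout the subspace} \tag{13}$$
(Vershynin 2018, Theorem 4.6.1). Together with Hoeffding's inequality, this shows that $\Sigma_x$ has the stated properties with probability $1-o(1)$. Fix distinct $i,j\in S$.

*Step 1: a short summary of row $i$.* Let $\eta=(nN)^{-10}$ and $k_0=\lceil\log\eta/\log\rho\rceil$. Set $\Phi_0=F$. For $1\le k\le k_0$, obtain $\Phi_k$ from $A\Phi_{k-1}$ by rounding row $i$ toward zero to multiples of $\eta$. Set $\Phi_k=0$ for $k>k_0$. By induction,
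$$\|\Phi_k\|_{\max}\le\rho^k,\qquad \|\Phi_k-A^kF\|_{\max}\le\eta/(1-\rho). \tag{14}$$
Let $\mathcal Y$ be the list of rounded rows. Its entropy satisfies
$$\operatorname{Ent}(\mathcal Y)\le qk_0\log(3/\eta)\le Cq\log^2(nN).$$
Let $\mathcal W$ consist of $F$ and all rows of $W$ except row $i$. The pair $(\mathcal Y,\mathcal W)$ determines every $\Phi_k$.

*Step 2: the summary says little about one arrow.* The variables $G_{il}$ are independent of each other and of $\mathcal W$. Their mutual informations with $(\mathcal Y,\mathcal W)$ therefore satisfy
$$\sum_{l\ne i}\mathcal I(G_{il};\mathcal Y,\mathcal W)\le\operatorname{Ent}(\mathcal Y).$$
A relabeling of the nodes that fixes $i$ preserves the law of $(W,F)$, leaves $\mathcal Y$ unchanged, and transforms $\mathcal W$ bijectively. So all terms in the sum are equal, whether $l$ is observed or latent.

Let $\mu_g$ be the law of $(\mathcal Y,\mathcal W)$ given $G_{ij}=g$, and let $\mu=p\mu_1+(1-p)\mu_0$. Then $p\,{\rm KL}(\mu_1\|\mu)\le\operatorname{Ent}(\mathcal Y)/(N-1)$. By Pinsker's inequality,
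$${\rm TV}(\mu_1,\mu_0)=\frac{{\rm TV}(\mu_1,\mu)}{1-p}\le C\sqrt{q/d}\,\log(nN). \tag{15}$$

*Step 3: the summary simulates the data.* Fix $A$. For $|z|=1$, let $\mathcal T(z)$ consist of the rows of $(I-zA)^{-1}$ indexed by $S$. Since $\|A^k\|\le\rho^k\sqrt N$, its least singular value is at least $1/(2\sqrt N)$, and $z\mapsto\mathcal T(z)F/\sqrt q$ is $CN$-Lipschitz.

At $N^2$ equally spaced points of the circle, apply (13) to the span of the real and imaginary parts of the rows of $\mathcal T(z)$. With probability at least $1-N^{-2}$ over $F$, the least singular value of $\mathcal T(z)F/\sqrt q$ is then at least $1/(4\sqrt N)$ on the whole circle. On this event, the covariance $\Gamma$ of the $ns$ observations satisfies $\Gamma\succeq I/(16N)$.

Let $\Gamma_*$ be the corresponding covariance of the simulated process $q^{-1/2}\sum_k\Phi_k\xi(t-k)$. By (14), $\|\Gamma-\Gamma_*\|_{\max}\le C\eta$. The total variation distance between the two centered Gaussian laws is at most
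$$\tfrac32\big\|\Gamma^{-1/2}\Gamma_*\Gamma^{-1/2}-I\big\|_{\rm F}\le CNns\,\eta\le N^{-2},$$
by Devroye, Mehrabian, and Reddad (2018, Theorem 1.1).

*Step 4: fixing the noise.* The simulated data are generated from $(\mathcal Y,\mathcal W)$ and independent randomness. By (15) and Step 3, the laws of $(F,\text{data})$ given $G_{ij}=1$ and given $G_{ij}=0$ are within $C\sqrt{q/d}\log(nN)+4N^{-2}$ in total variation.

Since $F$ is independent of $G_{ij}$, this distance is the expectation over $F$ of the distance between the two conditional laws of the data. Average over the pairs $(i,j)$. By Markov's inequality, some $F$ has the required properties and an average distance at most twice the bound. This average distance bounds the advantage of every estimator. ∎

**Corollary 1 (Threshold).** *Let $\sqrt N\log^{\kappa/2}N\le d\le N/(2\log^\kappa N)$ and $\sigma^2\le1/2$. Under Assumption 1:*

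*i) If $s\ge2d\log^\kappa N$, then for every noise covariance in Assumption 2, estimator (2) recovers the observed graph from $N^4$ samples with probability tending to one.*

*ii) If $s\le d/\log^3N$ and $n\le N^{O(1)}$, then for some noise covariance in Assumption 2, the advantage of every estimator tends to zero.*

*Proof.* In case *i)*, Assumption 3 holds because $\lambda\le N$ and $N/d\le d$, so Theorem 2 applies. For *ii)*, use Theorem 3 with $q=\lceil Cd/\log^3N\rceil$. ∎

**Remark 1 (Locality).** The proof of Theorem 3 bounds each pair separately. It therefore rules out, with polynomially many samples, any test for an arrow that uses only the pair and at most $d/\log^3N$ other prescribed nodes. Noise correlations of size $O(d^{-1/2}\log^2N)$ are enough for this. By contrast, for symmetric interactions under white noise, the pair alone suffices (Chen, Wang, and Shen 2022).

**Remark 2 (Laplacian rule).** Theorem 3 also holds for the directed Laplacian weights in the experiments of Santos et al. (2024a). Append the maximum in-degree to $\mathcal Y$. This adds at most $\log(N+1)$ to its entropy and makes the other rows of $A$ functions of $(\mathcal Y,\mathcal W)$. The rest of the proof is unchanged.

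## Concluding Remarks

On directed random networks, learning the observed graph does not require homogeneous noise correlations or external interventions. For mean degree above $\sqrt N$, learning it from polynomially many samples under every admissible noise covariance requires about as many observed nodes as a single node has parents, and that many suffice.

The results have limits. The recovery theorem assumes a known common self-weight $a$, so it does not cover the node-dependent self-weights of the Laplacian rule. It also needs a noise covariance chosen independently of the graph, and an arrow density below an inverse power of $\log N$. The covariance in the lower bound is singular on the full network, although well conditioned on $S$. We have not optimized the logarithmic factors. Finally, for $d<\sqrt N$, it remains open whether the term $N/d$ and the bound on $\lambda$ can be removed.
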